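# A SHORT STABILITY PROOF FOR COOPERATIVE LINEAR MPC WITH STEP SIZES SUMMING TO AT MOST TWO

Claude

*Autonomous unpublished manuscript*

Abstract: Venkat, Rawlings and Wright stated that cooperating MPC controllers stabilize a linear plant however early their iteration is stopped. Their setting has positive definite quadratic costs, a zero terminal state and no inequality constraints. We give a short proof in this setting, for controllers that start from a feasible trajectory and shift it forward at each sample. One iteration is an average of reflections, and the shift is nilpotent. These two facts give exponential stability for every positive number of iterations, provided that the controllers' step sizes sum to at most two. This covers the original algorithm for two subsystems and the later damped algorithm for any number. The bound two is sharp. In particular, the original statement is false for three or more subsystems. It also fails for two subsystems if the shift is replaced by a restart from the decentralized solution.

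Keywords: MPC, cooperative control, closed-loop stability

## 1. INTRODUCTION

In cooperative model predictive control (MPC), each of $M$ controllers minimizes the plant-wide cost over its own inputs. The controllers then exchange their results and repeat. A sampling interval leaves time for only a few exchanges, so stability should not depend on running the iteration to convergence.

Such a guarantee is the main result, Theorem 4, of (Venkat *et al.*, 2004), referred to below as VRW. It is stated there without proof, for controllers that all move the full distance to their local optima. (Venkat *et al.*, 2005; Venkat *et al.*, 2008) proved stability after damping these moves by step sizes that sum to one. (Doan *et al.*, 2008) treated the damped scheme with a zero terminal state, which is the setting closest to ours. (Stewart *et al.*, 2010) obtained exponential stability by viewing the damped scheme as suboptimal MPC (Scokaert *et al.*, 1999); a textbook account is in Chapter 6 of (Rawlings *et al.*, 2017).

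The simplest proofs known to us are those of Doan *et al.* and Stewart *et al.* They establish feasibility of the iterates, obtain descent from convexity, and then use the cost in a Lyapunov argument. The guaranteed decrease involves only the current state and input, while the cost depends on the whole input trajectory. Stewart *et al.* bridge this gap with an extra constraint that bounds the trajectory by the state near the origin. Optimality is proved by a separate limit point argument. These works allow input constraints, which VRW and the present paper do not. Their convexity step does not apply to the undamped algorithm of VRW, even for $M=2$.

The aim here is to replace this chain, in the setting of VRW, by one geometric lemma. Feasibility becomes automatic, and stability and optimality each follow in a few lines. No Lyapunov theorem, decrease estimate, extra constraint or Hessian formula is used. The lemma requires the step sizes to sum to at most two, which for the undamped algorithm means $M\le2$. **We therefore do not prove Theorem 4 of VRW for arbitrary $M$ as printed: Section 6 shows that it is false.** With the shifted initialization, we prove it at every feasible state, for exactly those positive step sizes for which it holds on all plants.

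The ingredients are classical. Averaging reflections is the idea of (Cimmino, 1938). Writing block minimization as an orthogonal projection is standard in subspace correction methods (Xu, 1992). Linear maps that shorten every vector they move are known as paracontractions (Elsner *et al.*, 1990). It is also well known that the block Jacobi method for a positive definite system converges with two blocks and may diverge with three. The contribution is to combine these ideas with nilpotence of the shift, and to find the exact threshold for the closed loop.

## 2. THE INTERACTION MODEL

The plant has $M\ge2$ subsystems. As in VRW, input $u_j$ acts on subsystem $i$ through

$$x_{ij}(k+1)=A_{ij}x_{ij}(k)+B_{ij}u_j(k),\qquad i,j=1,\dots,M. \tag{1}$$

The state of subsystem $i$ is $x_i=(x_{i1},\dots,x_{iM})$. Stacking all states and inputs gives $x(k+1)=Ax(k)+Bu(k)$. The state is known exactly and there are no disturbances. The plant-wide stage cost is

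$$L(x,u)=\tfrac12\sum_{i=1}^M\left(x_i^TQ_ix_i+u_i^TR_iu_i\right),\qquad Q_i>0,\quad R_i>0.$$

Positive weights on the subsystem costs can be absorbed into $Q_i$ and $R_i$. The Euclidean norm is written $|\cdot|$.

## 3. FORMULATION AND ASSUMPTIONS

Fix a horizon $N$. A *plan* is a trajectory $z=(\bar x(t),\bar u(t))_{t\ge0}$ of (1) that vanishes for $t\ge N$. This expresses the two terminal conditions in Theorem 4 of VRW. The plans form a finite-dimensional vector space $Z$. The plant-wide cost

$$\|z\|^2=\sum_{t=0}^{N-1}L(\bar x(t),\bar u(t))$$

is a positive definite quadratic form, and we give $Z$ the corresponding inner product.

A state is *feasible* if some plan starts there. At any other state the terminal constraint cannot be met, so the controller is undefined. All states are feasible if, for instance, $(A,B)$ is controllable and $N\ge\dim x$. The stabilizability assumption of VRW will not be needed.

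$\mathcal P_i$: **Local cooperative problem.** Given a plan $z$, minimize the plant-wide cost over all plans that have the same initial state as $z$ and the same inputs $\bar u_j$, $j\ne i$.

This is the feasible cooperation problem $\mathcal P_i^5$ of VRW, with the terminal constraints imposed and the states not yet eliminated. Fix step sizes $\omega_i>0$ and put $\sigma=\omega_1+\dots+\omega_M$.

**Algorithm 1.** Given $p\ge1$ and a plan $z(0)$ starting at $x(0)$, do the following at each time $k$.

1. Beginning with $z(k)$, repeat $p$ times: solve all the problems $\mathcal P_i$ in parallel, obtaining inputs $\bar u_i^*$, and set $\bar u_i\leftarrow\bar u_i+\omega_i(\bar u_i^*-\bar u_i)$ for every $i$.
2. Apply the first input of the resulting plan.
3. Delete the first stage of that plan, and call the remainder $z(k+1)$.

The iteration of VRW has $\omega_i=1$, so $\sigma=M$. The damped iteration has $\sigma=1$.

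Theorem 4 of VRW does not specify how each sample is initialized. Step 3 is the usual rule, adopted in the later papers. The simulations in VRW initialize with the decentralized solution, and Section 6.2 shows that doing so at every sample can destabilize the plant.

## 4. THE COOPERATIVE ITERATION

Let $W_i\subset Z$ be the subspace of plans with zero initial state and with $\bar u_j=0$ for all $j\neq i$. A trajectory is determined by its initial state and inputs, so $W_i\cap W_j=\{0\}$ for $i\ne j$. Let $P_i$ be the orthogonal projection onto $W_i$.

Problem $\mathcal P_i$ asks for the shortest vector in $z+W_i$, which is $z-P_iz$. One iteration is therefore the linear map

$$Tz=z-\sum_{i=1}^M\omega_iP_iz. \tag{2}$$

Since $Tz$ is a plan with the same initial state as $z$, every iterate is feasible.

**Lemma 1.** *Let $\sigma\le2$. For every plan $z$, either $Tz=z$ or $\|Tz\|<\|z\|$.*

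*Proof.* Write (2) as the convex combination

$$Tz=\Big(1-\frac\sigma2\Big)z+\sum_{i=1}^M\frac{\omega_i}{2}\,(z-2P_iz).$$

Each $z-2P_iz$ is a reflection of $z$ and has length $\|z\|$. A Euclidean ball is strictly convex, so $\|Tz\|<\|z\|$ unless these reflections all coincide. If they do, then $P_1z=\dots=P_Mz\in W_1\cap W_2=\{0\}$, and $Tz=z$. ∎

Stability needs only this lemma. We first record that it also gives convergence to the centralized solution.

**Theorem 2.** *Let $\sigma\le2$. There is $\lambda\in[0,1)$ such that, for every plan $z$ and every $p\ge1$,*

$$\|T^pz-z^*\|\le\lambda^p\|z-z^*\|,$$

*where $z^*$ is the plan of least cost with the same initial state as $z$.*

*Proof.* Let $W$ be the space of plans with zero initial state. Take a plan in $W$ and set all its inputs except $\bar u_j$ to zero. By (1), the blocks $\bar x_{1j},\dots,\bar x_{Mj}$ are unchanged and the others vanish, so the result lies in $W_j$. Hence $W=W_1+\dots+W_M$, and $T$ maps $W$ into itself.

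If $w\in W$ and $Tw=w$, then $0=\langle w,w-Tw\rangle=\sum_i\omega_i\|P_iw\|^2$. Thus $w\perp W$, so $w=0$. By Lemma 1 and compactness of the unit sphere, the restriction of $T$ to $W$ has norm $\lambda<1$.

The shortest vector $z^*$ of $z+W$ is orthogonal to $W$, so $Tz^*=z^*$. Hence $T^pz-z^*=T^p(z-z^*)$, with $z-z^*\in W$. ∎

Both proofs apply unchanged without the terminal constraint. One takes $Z$ to be the space of all trajectories over the horizon, with any positive definite stage and terminal weights. For $\sigma\le2$ this gives Theorems 1 and 2 of VRW, with each controller predicting the effect of its input on all subsystems and with errors measured in the cost norm. Indeed, if $\lambda<\Omega<1$ and $\|z-z^*\|\le\epsilon^{-\delta}$, the error is less than $\epsilon$ once $p>(\delta+1)\log\epsilon/\log\Omega$.

## 5. STABILITY UNDER EARLY TERMINATION

Let $S:Z\to Z$ delete the first stage of a plan, so that $(Sz)(t)=z(t+1)$. Then

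$$\|Sz\|\le\|z\|,\qquad S^N=0.$$

The plan $z(k)$ holds both the plant state $x(k)$ and the inputs stored by the controllers. The closed loop under Algorithm 1 is the linear system

$$z(k+1)=Fz(k),\qquad F=ST^p. \tag{3}$$

**Theorem 3.** *Under the assumptions of Sections 2 and 3, let $\sigma\le2$ and $p\ge1$. There is $\gamma\in(0,1)$ such that, for every initial plan,*

$$\|z(k)\|\le\gamma^{\lfloor k/N\rfloor}\|z(0)\|,\qquad k\ge0. \tag{4}$$

*Thus the origin of the closed loop is exponentially stable, and $x(k)\to0$ from every feasible state.*

*Proof.* By Lemma 1, every plan $z$ satisfies

$$Fz=Sz\qquad\text{or}\qquad\|Fz\|<\|z\|,$$

according to whether $Tz=z$ or not. In both cases $\|Fz\|\le\|z\|$.

Apply $F$ to a plan $z\ne0$ a total of $N$ times. Either the norm drops at some step, or every step is a shift and $F^Nz=S^Nz=0$. Hence $\|F^Nz\|<\|z\|$. By compactness of the unit sphere, $\|F^N\|\le\gamma$ for some $\gamma\in(0,1)$. Together with $\|F\|\le1$, this gives (4). ∎

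Since $Q_i>0$, we have $|x(k)|\le c\|z(k)\|$ for a constant $c$. Suppose that the first plan depends linearly on the feasible state $x(0)$, as the plan with least-squares input does. Then (4) gives $|x(k)|\le C\gamma^{\lfloor k/N\rfloor}|x(0)|$ for a constant $C$.

Taking $M=2$ and $\omega_1=\omega_2=1$ gives Theorem 4 of VRW for two subsystems, with exponential in place of asymptotic stability. Both examples in VRW have two subsystems. Taking $\sigma=1$ gives the theorem for the damped algorithm and any $M$. For a single undamped controller, $T=I-P_1$ satisfies Lemma 1 by Pythagoras' theorem, so the same proof applies.

Two remarks describe what survives of the undamped statement when $M\ge3$.

*Sparse plants.* Suppose that the controllers fall into two groups, and that no subsystem is driven by two controllers of the same group. An example is a cascade in which $u_i$ drives only subsystems $i$ and $i+1$. Within a group the spaces $W_i$ are orthogonal, so their projections add up to the projection onto their sum. The undamped iteration is then that of two controllers, and Theorems 2 and 3 hold for it.

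*Plants with descent.* Let $M$ and the step sizes be arbitrary, and suppose that an iteration never raises the cost on the plant at hand. This is the property asserted in Lemma 3 of VRW. Then $\|z(k+1)\|^2\le\|z(k)\|^2-L(x(k),u(k))$, and the classical summation argument gives $\sum_kL(x(k),u(k))\le\|z(0)\|^2$. Hence $|x(k)|\le c\|z(0)\|$ and $x(k)\to0$. So the inference that VRW draw from their lemma is sound. It is the lemma that fails in general.

## 6. EXAMPLES

The two examples show that neither the bound on $\sigma$ nor the initialization rule can be omitted. Both use $N=3$ and pure delays,

$$x_{ij}(k)=\begin{bmatrix}u_j(k-1)\\u_j(k-2)\end{bmatrix},\qquad A_{ij}=\begin{bmatrix}0&0\\I&0\end{bmatrix},\qquad B_{ij}=\begin{bmatrix}I\\0\end{bmatrix}.$$

The initial state is specified by the values $u_j(-1)$ and $u_j(-2)$.

Each pair $(A_{ij},B_{ij})$ is controllable, and the plant is open-loop stable, hence stabilizable. The terminal constraint says exactly that $\bar u(1)=\bar u(2)=0$. Every state is therefore feasible, and the only free variable is $v=\bar u(0)$. The weights below are constant and positive definite, so all the hypotheses of Theorem 4 of VRW hold.

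### 6.1 Example 1

**Proposition 4.** *For every $M\ge2$ and all positive step sizes with $\sigma>2$, there is a plant satisfying the assumptions of Sections 2 and 3 on which Algorithm 1 with $p=1$ is unstable. For $M=3$ and unit steps, there is such a plant on which it is unstable for every $p\ge1$.*

*Proof.* Take scalar inputs, $R_i=1$ and $Q_i=I+q\mathbf 1\mathbf 1^T$, where $q>0$ and $\mathbf 1$ denotes a vector of ones. Put $s(k)=\sum_ju_j(k)$. Up to terms independent of $v$, twice the cost at time $k$ is

$$(1+2M)|v|^2+Mq\left[\big(\mathbf 1^Tv+s(k-1)\big)^2+(\mathbf 1^Tv)^2\right]. \tag{5}$$

A shifted plan has $v=0$, and we start with $v=0$ at time zero as well. Minimizing (5) over each $v_i$ separately and adding the damped moves gives, for $p=1$,

$$s(k)=-\frac{\sigma Mq}{1+2M+2Mq}\,s(k-1). \tag{6}$$

The coefficient tends to $-\sigma/2<-1$ as $q\to\infty$. For large $q$, the state is therefore unbounded whenever $s(-1)\ne0$, however small the initial state is.

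Now take $M=3$, $\omega_i=1$ and $q=14$. Let $\eta_p$ be the value of $\mathbf 1^Tv$ after $p$ iterations. Adding the three optimality conditions for (5) gives

$$13\eta_p+24\eta_{p-1}+18s(k-1)=0,\qquad\eta_0=0.$$

Consequently

$$s(k)=\eta_p=-\frac{18}{37}\left[1-\Big(-\frac{24}{13}\Big)^p\right]s(k-1).$$

Over $p\ge1$, the modulus of this coefficient is smallest at $p=2$, where it equals $198/169>1$. ∎

The expanded form of $\mathcal P_i^5$ printed in VRW differs from the plant-wide cost in two places. Their equation (15) has $f_i$ where $f_j$ is required. Their equation (16) omits the coupling of two inputs through a third subsystem. Neither difference affects (6), because here all the $f_i$ are equal and the coupling terms multiply an initial guess of zero. The counterexample thus applies to the printed formulas as well.

### 6.2 Example 2

Take $M=2$, unit steps and $p=1$, but start every sample from the decentralized solution. Let $u_i=(a_i,b_i)\in\mathbb R^2$ and $R_i=I$. With $j$ denoting the other subsystem, define $Q_i>0$ by

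$$x_i(k)^TQ_ix_i(k)=|x_i(k)|^2+\big(a_i(k-1)+56\,b_j(k-1)\big)^2+\big(b_i(k-1)+a_i(k-2)\big)^2.$$

Write $v_i=(\alpha_i,\beta_i)$. Decentralized controller $i$ uses its own cost with $x_{ij}$ set to zero. It therefore minimizes

$$5\alpha_i^2+3\beta_i^2+\big(\beta_i+a_i(k-1)\big)^2,$$

and returns $\alpha_i=0$ and $\beta_i=-a_i(k-1)/4$.

In twice the plant-wide cost, the terms containing $\alpha_i$ are $6\alpha_i^2+(\alpha_i+56\beta_j)^2$. One cooperative iteration thus sets $\alpha_i=-8\beta_j$, and the applied inputs satisfy

$$a_1(k)=2a_2(k-1),\qquad a_2(k)=2a_1(k-1).$$

This closed loop is unstable. With the shifted initialization, Theorem 3 shows that the same controllers stabilize the same plant.

## 7. CONCLUSIONS

We considered cooperative linear MPC with positive definite quadratic costs, a zero terminal state, shifted initialization and no inequality constraints. When the step sizes sum to at most two, any revision of the current plan lowers its cost, and a plan left unrevised reaches the origin in $N$ steps. This proves exponential stability from every feasible state for any positive number of iterations. For every larger sum there is an unstable example. The undamped theorem of VRW therefore holds for two subsystems, and for more it requires damping or a restriction on the plant.

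## REFERENCES

Cimmino, G. (1938). Calcolo approssimato per le soluzioni dei sistemi di equazioni lineari. *La Ricerca Scientifica* **9**, 326–333.

Doan, D., T. Keviczky, I. Necoara and M. Diehl (2008). A Jacobi algorithm for distributed model predictive control of dynamically coupled systems. arXiv:0809.3647.

Elsner, L., I. Koltracht and M. Neumann (1990). On the convergence of asynchronous paracontractions with application to tomographic reconstruction from incomplete data. *Linear Algebra Appl.* **130**, 65–82.

Rawlings, J.B., D.Q. Mayne and M.M. Diehl (2017). *Model Predictive Control: Theory, Computation, and Design*. 2nd ed. Nob Hill Publishing.

Scokaert, P.O.M., D.Q. Mayne and J.B. Rawlings (1999). Suboptimal model predictive control (feasibility implies stability). *IEEE Trans. Automat. Control* **44**, 648–654.

Stewart, B.T., A.N. Venkat, J.B. Rawlings, S.J. Wright and G. Pannocchia (2010). Cooperative distributed model predictive control. *Systems Control Lett.* **59**, 460–469.

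Venkat, A.N., J.B. Rawlings and S.J. Wright (2004). Plant-wide optimal control with decentralized MPC. In: *Proc. IFAC Symposium on Dynamics and Control of Process Systems (DYCOPS)*.

Venkat, A.N., J.B. Rawlings and S.J. Wright (2005). Stability and optimality of distributed model predictive control. In: *Proc. 44th IEEE Conference on Decision and Control*. pp. 6680–6685.

Venkat, A.N., I.A. Hiskens, J.B. Rawlings and S.J. Wright (2008). Distributed MPC strategies with application to power system automatic generation control. *IEEE Trans. Control Syst. Technol.* **16**, 1192–1206.

Xu, J. (1992). Iterative methods by space decomposition and subspace correction. *SIAM Review* **34**, 581–613.
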